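# Exact Almost Sure Rates for the Last Iterate of Perturbed FISTA-based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study FISTA-based algorithms for convex composite problems, with a constant step and a subcritical momentum parameter of order $n^d$, $0<d\le 1$. The gradient error is the sum of a martingale increment with $q\ge2$ conditional moments and a square integrable bias. For regularly varying error levels and rates, we give four explicit conditions that are necessary and sufficient for the last iterate to have the almost sure rate $O(r_n)$ on every solvable problem in a separable Hilbert space. At the limiting index $-(1+d)$, the equivalence is proved for coercive problems. With Monte Carlo gradients, $d=1$, $q>2$ and a coercive objective, suitable batch sizes give the almost sure rate $\sqrt{\log\log \mathsf N/\mathsf N}$ after $\mathsf N$ samples.

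## 1 Introduction

Let $F=f+g$ be the sum of a smooth convex function and a convex function with a computable proximal operator. The Forward-Backward algorithm minimizes $F$ at the rate $O(n^{-1})$, and FISTA (Beck and Teboulle, 2009) at the rate $O(n^{-2})$. Aujol and Dossal (2015) interpolate between them with a momentum parameter $t_n$ of order $n^d$. A smaller $d$ gives a slower algorithm, which tolerates larger errors on the gradient. With exact gradients, the iterates satisfy $F(\theta_n)-\min F=o(n^{-1-d})$ (Attouch and Peypouquet, 2016; Attouch and Cabot, 2018).

Aujol, Dossal, Fort and Moulines (2019, Theorem 5) consider a random error, made of a martingale increment of size $n^{-\mathsf a}$ and a bias of size $n^{-\mathsf b}$ in quadratic mean. For $\mathsf a>d+1/2$ and $\mathsf b>d+1$, they prove the almost sure rates $O(n^{-2d})$ for the last iterate and $o(n^{-1-d})$ for a weighted average. They also prove that the iterates converge when the domain of $g$ is bounded.

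Several related results have appeared since. For $g=0$ and unbiased errors, Attouch et al. (2024) obtain $o(t_n^{-2})$ almost surely, and remark that the noise-free rate can be reached under a stronger summability assumption. Salzo (2025) proves almost sure weak convergence of the iterates for unbiased errors, with no boundedness assumption. Maulen-Soto et al. (2024) give the almost sure rate $o(t^{-1-d})$ for a smooth continuous-time model driven by Brownian noise. For stochastic gradient descent without momentum, Ou et al. (2026) find the best almost sure last-iterate exponents under two moments, up to logarithms, and show that rare shocks limit them.

The main contribution of this paper is a necessary and sufficient criterion for a regularly varying sequence to be a guaranteed almost sure rate of the last iterate, for the algorithms of Aujol et al. (2019, Theorem 5). Their summability condition is not needed. At the limiting index $-(1+d)$, the sufficiency part assumes either that condition or coercivity. When the martingale increment has $q\ge2$ conditional moments, the exact worst-case exponent is
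$$\rho_\star=\min\{\,1+d,\ \ 2\mathsf a-d,\ \ 2\mathsf a-2/q,\ \ 2\mathsf b-1-d\,\},$$
and the criterion also determines the logarithmic factors.

Under the assumptions of Aujol et al. (2019), the last-iterate exponent $2d$ thus becomes $\min\{1+d,2\mathsf a-1\}$. This is strictly larger for every $d<1$, and it is optimal already in dimension one. Under the same assumptions, the last iterate has the rate $o(n^{-1-d})$ in expectation.

Section 2 defines the algorithm, and Section 3 states the pathwise inequality behind the upper bounds. Section 4 contains the main results, and Section 5 applies them to the choice of Monte Carlo batch sizes. The theorems are proved in Appendix A.

## 2 Assumptions and Algorithm

We minimize $F=f+g$ over a separable real Hilbert space $\mathcal H$, for instance $\mathbb R^p$.

**H1.** *The function $g:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, with domain $\Theta$. The function $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.*

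**H2.** *The set $\mathcal L=\operatorname{argmin}F$ is not empty.*

We call $F$ coercive if its sublevel sets are bounded. This holds when $\Theta$ is bounded and, in $\mathbb R^p$, as soon as $\mathcal L$ is bounded.

Let $\operatorname{Prox}_{\gamma,g}(\theta)$ be the minimizer of $g+\|\cdot-\theta\|^2/(2\gamma)$. The algorithm starts from a deterministic point $\vartheta_0=\theta_0\in\Theta$. Given an approximation $G_{n+1}$ of $\nabla f(\vartheta_n)$, it sets
$$\theta_{n+1}=\operatorname{Prox}_{\gamma,g}(\vartheta_n-\gamma G_{n+1}),\qquad \alpha_{n+1}=\frac{t_n-1}{t_{n+1}},\qquad \vartheta_{n+1}=\theta_{n+1}+\alpha_{n+1}(\theta_{n+1}-\theta_n).$$

**H3.** *The step $\gamma>0$ satisfies $\gamma L\le1$. Moreover $t_0=1$ and $t_n=((n+a-1)/a)^d$ for $n\ge1$, where $d\in(0,1]$ and $a>\max\{1,2d\}$.*

This covers all the parameters allowed in Aujol et al. (2019, Theorem 5). As in that theorem, the critical choice $d=1$, $a=2$ is excluded. We write
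$$\eta_{n+1}=G_{n+1}-\nabla f(\vartheta_n),\qquad \overline F=F-\min F,\qquad W_n=\gamma\overline F(\theta_n)+\tfrac12\|\theta_n-\theta_{n-1}\|^2 .$$
A bound on the energy $W_n$ controls both the value and the increment of the iterates.

## 3 Perturbed FISTA-based algorithms: a last-iterate inequality

The usual Lyapunov function of FISTA compares $\theta_n$ with a fixed minimizer. It gives $\overline F(\theta_n)$ a weight of order $t_n^2$, which explains the exponent $2d$. The next theorem uses a reference point that moves towards the iterates, with weights that depend on a horizon $N$. It holds for arbitrary perturbations and is proved in Section A.2.

**Theorem 1.** *Assume H1–H3. Let $1\le m\le\nu\le N\le8m$ be integers, let $u\in\Theta$, and set*
$$s=\frac1{16t_m},\qquad w_n=\frac1{4+s(N-n)/4}.$$
*There are $\Phi_n\ge0$ and $p_n\in\mathcal H$, $\nu\le n\le N$, which are measurable functions of $(u,\theta_0,\dots,\theta_n)$, such that for $\nu\le n<N$,*
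$$\Phi_{n+1}\le\Phi_n-\frac{s}{16}\|p_n\|^2+\gamma\langle p_n,\eta_{n+1}\rangle+2\gamma^2w_n\|\eta_{n+1}\|^2,\qquad \|p_n\|^2\le2w_n\Phi_n.\tag{1}$$
*In addition,*
$$\Phi_n\ge\tfrac12\alpha_n^2w_nW_n\quad(\nu\le n\le N),\qquad \Phi_\nu\le\gamma\overline F(u)+w_\nu\big(2W_\nu+t_m^{-2}\|\theta_\nu-u\|^2\big).\tag{2}$$

Two features of (1) matter. The weights $w_n$ sum to $O(t_m(1+\log(m/t_m)))$ rather than to order $m$, so old errors are largely forgotten. Also, the negative term can absorb the fluctuations of the term linear in $\eta_{n+1}$.

For methods without momentum, moving reference points are due to Zamani and Glineur (2025), and Liu and Zhou (2024) use them with stochastic gradients. Condat and Richtárik (2026) obtain a related pathwise inequality from a horizon-dependent Moreau envelope. Theorem 1 adapts this idea to a momentum coefficient that tends to one.

## 4 Case of stochastic perturbations

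A positive sequence $\{r_n\}$ is *regularly varying with index $-\rho$* if $r_{\lfloor\lambda n\rfloor}/r_n\to\lambda^{-\rho}$ for every $\lambda>0$. A typical example is $n^{-\rho}$ multiplied by powers of iterated logarithms.

**H4.** *The error is $\eta_n=\epsilon_n+\xi_n$, where both sequences are adapted to a filtration $\{\mathcal F_n\}$. There are $q\in[2,\infty)$ and regularly varying sequences $\{\sigma_n\}$, $\{\beta_n\}$ such that for all $n\ge0$,*
$$\mathbb E[\epsilon_{n+1}|\mathcal F_n]=0,\qquad \mathbb E[\|\epsilon_{n+1}\|^q|\mathcal F_n]\le\sigma_n^q\ \text{ a.s.},\qquad \mathbb E\|\xi_{n+1}\|^2\le\beta_n^2 .$$

The setting of Aujol et al. (2019), with a square integrable first error, is the case $q=2$, $\sigma_n\sim Cn^{-\mathsf a}$, $\beta_n\sim C'n^{-\mathsf b}$, together with
$$\sum_n n^{2d}\sigma_n^2+\sum_n n^d\beta_n<\infty.\tag{S}$$

For a candidate rate $\{r_n\}$, consider the conditions
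$$n^{-1-d}=O(r_n),\tag{R1}$$
$$\sum_n n^{-d}\exp\Big(-\frac{Kr_n}{n^d\sigma_n^2}\Big)<\infty\quad\text{for some }K>0,\tag{R2}$$
$$\sum_n(\sigma_n^2/r_n)^{q/2}<\infty,\tag{R3}$$
$$\sum_n n^d\beta_n^2/r_n<\infty.\tag{R4}$$
They account respectively for the initial condition, the accumulation of small centered errors, isolated large errors, and the bias.

Set $\mathsf L(x)=\log x$ if $d<1$ and $\mathsf L(x)=\log\log x$ if $d=1$. Then (R2) holds if $n^d\sigma_n^2\mathsf L(n)=O(r_n)$, and fails if $r_n=o(n^d\sigma_n^2\mathsf L(n))$.

**Theorem 2.** *Assume H1–H4. Let $\{r_n\}$ be regularly varying with index $-\rho$ and satisfy (R1)–(R4), so that $\rho\le1+d$.*

*(i) If $\rho<1+d$, then $W_n=O(r_n)$ a.s.*

*(ii) If $\rho=1+d$, then $W_n=O(r_n)$ a.s. on the event $\{\sup_n\|\theta_n\|<\infty\}$. This event has probability one if $F$ is coercive or if (S) holds.*

None of the four conditions can be weakened.

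**Theorem 3.** *Fix $\gamma,d,a$ as in H3 and $q,\{\sigma_n\},\{\beta_n\}$ as in H4. Let $\{r_n\}$ be regularly varying with index $-\rho$, and suppose that one of (R1)–(R4) fails. Each of the following is realized by a problem with $g=0$ and by perturbations satisfying H1–H4.*

*(i) $\limsup_n W_n/r_n=\infty$ a.s., with $\mathcal H=\mathbb R$.*

*(ii) $\limsup_n\overline F(\theta_n)/r_n=\infty$ a.s., with $\mathcal H=\ell^2$.*

*(iii) Provided that $\rho>d$ or that (R3) fails: $\limsup_n\overline F(\theta_n)/r_n=\infty$ a.s., with $\mathcal H=\mathbb R$ and $F$ coercive.*

Thus (R1)–(R4) characterize the guaranteed almost sure rates of $\overline F(\theta_n)$ over all problems when $\rho\ne1+d$, and over coercive problems when $\rho>d$. For $d=1$, the necessity of (R1) is known from Yang et al. (2026). The example for (R3) uses rare shocks, as in Ou et al. (2026).

Under (S), the contribution of the initial condition is negligible compared with $n^{-1-d}$.

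**Theorem 4.** *Assume H1–H4 and (S).*

*(i) We have $\sum_n n^d\,\mathbb E W_n<\infty$. Almost surely, $W_n=o(n^{-2d})$ and $\theta_n$ converges weakly to a point of $\mathcal L$.*

*(ii) For every regularly varying $\{r_n\}$ satisfying (R2)–(R4), $W_n=o(n^{-1-d})+O(r_n)$ a.s.*

*(iii) $\mathbb EW_n=o(n^{-1-d})+O(n^d\sigma_n^2\log n)$.*

Part (i) follows from standard arguments, close to those of Attouch et al. (2024) and Salzo (2025). It already gives the rates and the convergence statement of Aujol et al. (2019, Theorem 5) without a bounded domain; the rate of their weighted average follows by Jensen's inequality. Parts (ii) and (iii) rely on Theorem 1.

**Corollary 5.** *Assume H1–H4 with $\sigma_n\asymp n^{-\mathsf a}$ and $\beta_n\asymp n^{-\mathsf b}$, and let $\rho_\star$ be as in Section 1.*

*(i) For every $\rho<\rho_\star$, $\overline F(\theta_n)=O(n^{-\rho})$ a.s. For every $\rho>\rho_\star$, this fails on some instance.*

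*(ii) Let $\mathsf a>d+1/2$ and $\mathsf b>d+1$. Then $\mathbb E\overline F(\theta_n)=o(n^{-1-d})$. If $2\mathsf a-2/q>1+d$, and in particular if $q\ge2/d$, then $\overline F(\theta_n)=o(n^{-1-d})$ a.s. If $2\mathsf a-2/q\le1+d$, then even $O(n^{-1-d})$ fails a.s. on a one-dimensional instance.*

*Proof.* The sequence $n^{-\rho}$ satisfies (R1)–(R4) if $\rho<\rho_\star$, and violates one of them if $\rho>\rho_\star$. Theorems 2 and 3 give (i). The positive statements of (ii) follow from Theorem 4, with $r_n=n^{-\rho}$ and $\rho$ slightly larger than $1+d$. If $2\mathsf a-2/q\le1+d$, then $n^{-1-d}$ violates (R3). ∎

## 5 Application to Monte Carlo approximations

Suppose that $\nabla f(\theta)=\int H(\theta,x)\,\mathrm d\pi_\theta(x)$ and that $G_{n+1}$ averages $H(\vartheta_n,\cdot)$ over $M_{n+1}$ samples, where $\{M_n\}$ is regularly varying. Let $\mathsf N_n=\sum_{k\le n}M_k$ be the total number of samples. We assume that H4 holds with
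$$\sigma_n^2\asymp1/M_n,\qquad\beta_n\asymp1/M_n.\tag{3}$$

For conditionally i.i.d. samples, this follows from the Marcinkiewicz–Zygmund inequality, with $\xi_n=0$, when the centered $q$-th moment of $H(\theta,\cdot)$ under $\pi_\theta$ is bounded in $\theta$. For Markov chain samples, bounds of this type require uniform ergodicity conditions; see Atchadé et al. (2017, Proposition 5).

**Corollary 6.** *Assume H1–H4 and (3).*

*(i) If $F$ is coercive, $q>2/d$ and $M_n\sim n^{2d+1}\mathsf L(n)$, then*
$$\overline F(\theta_n)=O(n^{-1-d})=O\Big(\sqrt{\mathsf L(\mathsf N_n)/\mathsf N_n}\Big)\quad\text{a.s.}$$

*(ii) For any regularly varying $\{M_n\}$, no regularly varying rate $r_n=o\big(\sqrt{\mathsf L(\mathsf N_n)/\mathsf N_n}\big)$ holds a.s. for all coercive problems on $\mathbb R$ and all perturbations satisfying H4 and (3).*

*Proof.* (i) With $r_n=n^{-1-d}$, we have $r_n\asymp n^d\sigma_n^2\mathsf L(n)$, $\sigma_n^2/r_n=O(n^{-d})$ and $n^d\beta_n^2/r_n=O(n^{-2d-1})$. So Theorem 2(ii) applies. Moreover $\mathsf N_n\asymp n^{2d+2}\mathsf L(n)$.

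(ii) Let $\mathsf c\ge0$ be the index of $M_n$. Then $\mathsf N_n\asymp nM_n$ and $r_n^2=o(\sigma_n^2\mathsf L(n)/n)$. If $\mathsf c\le1$, then $\sigma_n^2/r_n\ge n^{-o(1)}$ and (R3) fails. If $\mathsf c>1$, then $\rho>1\ge d$. In that case either (R1) fails, or $r_n=o(n^d\sigma_n^2\mathsf L(n))$ and (R2) fails. Theorem 3(iii) concludes. ∎

Up to logarithms, the bounds of Aujol et al. (2019) give $\mathsf N^{-1/2}$ for the weighted average and $\mathsf N^{-d/(1+d)}$ for the last iterate. Under the assumptions of (i), averaging is not needed to reach the exponent $1/2$. The choice of $d$ still matters at the logarithmic scale, where $d=1$ is strictly best. Part (ii) concerns what the moment bounds (3) can guarantee for these algorithms, and is not a statement about a particular sampler.

## A Detailed proofs

Multiplying $f$, $g$ and $\eta_n$ by $\gamma$ and adding a constant to $g$, we assume that $\gamma=1$, $L\le1$ and $\min F=0$. This does not affect (R1)–(R4) or (S). Set
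$$v_n=\theta_n-\theta_{n-1},\qquad \mu_n=1-\alpha_n,\qquad\kappa=\tfrac12-\tfrac da,\qquad\hat\theta_{n+1}=\operatorname{Prox}_{1,g}(\vartheta_n-\nabla f(\vartheta_n)).$$
The point $\hat\theta_{n+1}$ is $\mathcal F_n$-measurable. We write $\mathbb D=\{2^j:j\ge1\}$ and $\Lambda_m=1+\log(m/t_m)$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

A regularly varying sequence with index $-\rho$ satisfies $r_n=n^{-\rho+o(1)}$, and $r_n\asymp r_m$ uniformly for $m/2\le n\le8m$ (Bingham et al., 1987, Chapter 1). We use these facts, and the properties of $t_n$ in Lemma 11, without further mention.

### A.1 Intermediate results

The first lemma is the standard inequality for a perturbed proximal gradient step (see Atchadé et al., 2017).

**Lemma 7.** *Assume H1–H3. Then $\|\theta_{n+1}-\hat\theta_{n+1}\|\le\|\eta_{n+1}\|$ and, for every $y\in\Theta$,*
$$F(\theta_{n+1})+\tfrac12\|\theta_{n+1}-y\|^2\le F(y)+\tfrac12\|\vartheta_n-y\|^2+\langle y-\hat\theta_{n+1},\eta_{n+1}\rangle+\|\eta_{n+1}\|^2,\tag{4}$$
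$$\tfrac12\|\hat\theta_{n+1}-y\|^2\le F(y)+\tfrac12\|\vartheta_n-y\|^2.\tag{5}$$

*Proof.* The first claim holds because the proximal map is nonexpansive. Next, $\vartheta_n-\theta_{n+1}-\nabla f(\vartheta_n)-\eta_{n+1}\in\partial g(\theta_{n+1})$, and
$$f(\theta_{n+1})\le f(y)+\langle\nabla f(\vartheta_n),\theta_{n+1}-y\rangle+\tfrac12\|\theta_{n+1}-\vartheta_n\|^2 .$$
Adding the subgradient inequality gives (4) with the error term $\langle y-\theta_{n+1},\eta_{n+1}\rangle$, which we bound using the first claim. Inequality (5) is the case $\eta_{n+1}=0$, together with $F\ge0$. ∎

The second lemma combines two classical Lyapunov inequalities (Chambolle and Dossal, 2015; Aujol et al., 2019, Lemmas 8 and 10).

**Lemma 8.** *Assume H1–H3. For $\theta_\star\in\mathcal L$ and $n\ge1$, set $\Delta_n=\theta_n+(t_{n-1}-1)v_n$ and*
$$U_n=t_{n-1}^2F(\theta_n)+\tfrac12\|\Delta_n-\theta_\star\|^2+\kappa t_{n-1}^2W_n .$$
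*Then $U_n\asymp t_n^2W_n+\|\theta_n-\theta_\star\|^2$, with constants depending only on $\kappa$. There is a measurable function $\psi_n$ of $(\theta_{n-1},\theta_n)$ such that*
$$U_{n+1}\le U_n-\tfrac\kappa2t_nW_n+t_n\langle\psi_n,\eta_{n+1}\rangle+2t_n^2\|\eta_{n+1}\|^2,\qquad\|\psi_n\|^2\le4U_n.\tag{6}$$
*In particular, $\sqrt{U_{n+1}}\le\sqrt{U_n}+2t_n\|\eta_{n+1}\|$.*

*Proof.* The equivalence follows from $\|\Delta_n-\theta_n\|^2\le2t_{n-1}^2W_n$ and $t_{n-1}\le t_n\le2t_{n-1}$.

Let $y=\theta_n+(\theta_\star-\theta_n)/t_n$. Then $t_n(\theta_{n+1}-y)=\Delta_{n+1}-\theta_\star$, $t_n(\vartheta_n-y)=\Delta_n-\theta_\star$ and $F(y)\le(1-1/t_n)F(\theta_n)$. Add (4) at $y$ with weight $t_n^2$ and (4) at $\theta_n$ with weight $\kappa t_n^2$. The left-hand side is $U_{n+1}$. The terms on the right that do not involve $\eta_{n+1}$ sum to at most
$$U_n+\big[(1+\kappa)(t_n^2-t_{n-1}^2)-t_n\big]F(\theta_n)-\tfrac\kappa2(2t_{n-1}-1)\|v_n\|^2\le U_n-\tfrac\kappa2t_nW_n .$$
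This gives the recursion, with $\psi_n=t_n(y-\hat\theta_{n+1})+\kappa t_n(\theta_n-\hat\theta_{n+1})$. The same combination of (5) and the Cauchy–Schwarz inequality give $\|\psi_n\|^2\le2(1+\kappa)U_n$. ∎

The next lemma turns inequalities like (1) into almost sure bounds. Let $B\ge1$ and $m\in\mathbb D$. A *$B$-process at scale $m$* consists of:

- a stopping time $\nu$ and an integer $N$ with $m\le\nu\le N\le8m$;
- deterministic weights $w_n\in[0,1]$ with $\sum_{n=m}^{N-1}w_n\le Bt_m\Lambda_m$;
- adapted variables $X_n\ge0$, $z_n\ge0$ and $p_n\in\mathcal H$, defined from time $\nu$ on, such that for $\nu\le n<N$,

$$X_{n+1}\le X_n-\frac{\|p_n\|^2}{Bt_m}+\langle p_n,\eta_{n+1}\rangle+Bw_n\|\eta_{n+1}\|^2+z_n,\qquad\|p_n\|^2\le Bw_nX_n.\tag{7}$$

**Lemma 9.** *Assume H3 and H4, and let $\{r_n\}$ be regularly varying and satisfy (R2)–(R4). For each $B\ge1$ there is a constant $K$ with the following property. Given at most $Bm/t_m$ $B$-processes at each scale $m\in\mathbb D$, almost surely, for all large $m$, each of them satisfies*
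$$\max_{\nu\le n\le N}\sqrt{X_n}\le\sqrt{X_\nu}+K\sqrt{r_m}+r_m^{-1/2}\sum_{n=\nu}^{N-1}z_n .$$

*Proof.* We use a truncated exponential supermartingale, in the spirit of Fuk and Nagaev (1971).

*Step 1: consequences of (R2)–(R4).* Set
$$\varsigma_m^2=\max_{m\le n\le8m}\frac{\sigma_n^2}{r_m},\qquad\lambda_m=\min\Big\{\frac1{Bt_m\varsigma_m^2},\ \frac12\log\frac1{t_m\varsigma_m^q}\Big\}.$$
By (R3), $\sum_{m\in\mathbb D}m\varsigma_m^q<\infty$, and in particular $t_m\varsigma_m^q\to0$. Together with (R2), this gives a constant $K_0\ge2$ such that
$$\sum_{m\in\mathbb D}\frac m{t_m}e^{-K_0\lambda_m}<\infty.\tag{8}$$
The terms tend to zero, so $\lambda_m\ge2$ and $\Lambda_m\le K_0\lambda_m$ for large $m$.

By (R3), (R4), Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $m\in\mathbb D$,
$$\max_{m\le n<8m}\|\epsilon_{n+1}\|^2\le\frac{r_m}{4B},\qquad t_m\sum_{m\le n<8m}\|\xi_{n+1}\|^2\le r_m.\tag{9}$$

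*Step 2: passing to the square root.* Fix a process at a large scale $m$, and drop the index $m$ from $t,r,\varsigma,\lambda$. Young's inequality in (7) gives
$$X_{n+1}-X_n\le-\frac{\|p_n\|^2}{2Bt}+\langle p_n,\epsilon_{n+1}\rangle+2Bw_n\|\epsilon_{n+1}\|^2+3Bt\|\xi_{n+1}\|^2+z_n .$$
Define
$$Y_n=\sqrt{1+X_n/r},\quad\hat p_n=\frac{p_n}{2\sqrt r\,Y_n},\quad D_{n+1}=\frac{\langle\hat p_n,\epsilon_{n+1}\rangle}{\sqrt r},\quad\zeta_{n+1}=\sqrt{\frac{Bw_n}r}\,\|\epsilon_{n+1}\|.$$
By (7), $\|\hat p_n\|^2\le Bw_n/4$, so $|D_{n+1}|\le\zeta_{n+1}/2$. By concavity, $Y_{n+1}-Y_n\le(X_{n+1}-X_n)/(2rY_n)$. Since $Y_n\ge1$, we get
$$Y_{n+1}-Y_n\le Z_{n+1}+\frac{2Bt\|\xi_{n+1}\|^2+z_n}r,\qquad Z_{n+1}:=D_{n+1}+\zeta_{n+1}^2-\frac{\|\hat p_n\|^2}{Bt}.\tag{10}$$

*Step 3: the supermartingale.* For $\lambda\ge2$ and real numbers with $|D|\le\zeta/2$,
$$\mathbf 1_{\{\zeta\le1/2\}}e^{\lambda(D+\zeta^2)}\le1+\lambda D+\lambda^2D^2+3\lambda\zeta^2+e^\lambda\lambda^q\zeta^q .$$
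Indeed, if $\lambda\zeta\le1$, then $|\lambda D|$ and $\lambda\zeta^2$ are at most $1/2$. The left-hand side is then at most $e^{\lambda D}+3\lambda\zeta^2$, and $e^x\le1+x+x^2$ for $x\le1$. If $\lambda\zeta>1$, the left-hand side is at most $e^\lambda$, while $1+x+x^2\ge0$ for all $x$.

We apply this to $(D_{n+1},\zeta_{n+1})$ and take conditional expectations. Using $\lambda\varsigma^2\le1/(Bt)$, $\varsigma^q\le e^{-2\lambda}/t$ and $w_n^{q/2}\le w_n$, we obtain on $\{\nu\le n\}$
$$\mathbb E\big[\mathbf 1_{\{\zeta_{n+1}\le1/2\}}e^{\lambda(D_{n+1}+\zeta_{n+1}^2)}\,\big|\,\mathcal F_n\big]\le1+\frac{\lambda\|\hat p_n\|^2}{Bt}+\frac{C_0w_n}t,$$
where $C_0=3+B^{q/2}\sup_{x>0}x^qe^{-x}$. Hence
$$\mathcal M_n=\prod_{\nu\le k<n}\mathbf 1_{\{\zeta_{k+1}\le1/2\}}\exp\big(\lambda Z_{k+1}-C_0w_k/t\big),\qquad m\le n\le N,$$
is a nonnegative supermartingale starting from $1$. Its maximum exceeds $e^{K_0\lambda}$ with probability at most $e^{-K_0\lambda}$. By (8) and the Borel–Cantelli lemma, almost surely this happens for none of the processes once $m$ is large.

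Under (9), all the indicators equal one. Therefore
$$\sum_{\nu\le k<n}Z_{k+1}\le K_0+C_0B\Lambda_m/\lambda\le K_0(1+C_0B).$$
We sum (10), use (9) again, and conclude with $\sqrt{X_n}\le\sqrt r\,Y_n$ and $\sqrt r\,Y_\nu\le\sqrt r+\sqrt{X_\nu}$. ∎

**Proposition 10.** *Assume H1–H4, and let $\{r_n\}$ be regularly varying and satisfy (R2)–(R4). For $m\in\mathbb D$, let $\nu_m\in[m,2m]$ be a stopping time and let $u_m\in\Theta$ be $\mathcal F_{\nu_m}$-measurable. Almost surely, for all large $m\in\mathbb D$,*
$$\max_{4m\le n\le8m}W_n\le C\Big(F(u_m)+\frac{t_m^2W_{\nu_m}+\|\theta_{\nu_m}-u_m\|^2}{mt_m}+r_m\Big),$$
*where $C$ does not depend on the choice of $\nu_m$ and $u_m$.*

*Proof.* Apply Theorem 1 with each horizon $N=8m-j\lfloor t_m\rfloor\ge4m$, $j\ge0$. There are at most $9m/t_m$ of them. Comparison with an integral gives $\sum_{n=m}^{N-1}w_n\le64t_m\Lambda_m$. So each $\{\Phi_n\}$ is a $256$-process at scale $m$, with $z_n=0$.

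Every $n\in[4m,8m]$ satisfies $0\le N-n\le t_m$ for one of these horizons, and then $w_n\ge1/5$. Also $w_{\nu_m}\le32t_m/m$ and $\alpha_n\to1$. Lemma 9 and (2) give the result. ∎

### A.2 Proof of Theorem 1

*A quadratic form.* For $m\le n\le8m$ we have $2s\le\mu_n\le32s$. Hence $b_n=s(\mu_n-s)$ is nonincreasing and lies in $[s^2,31s^2]$. Set
$$Q_n(v,x)=\tfrac12\|\alpha_nv+sx\|^2+\tfrac{b_n}2\|x\|^2 .$$
Expanding the squares gives
$$2Q_{n+1}(v,x+v)=\|v+sx\|^2+b_{n+1}\|x\|^2-(\mu_{n+1}-s)(2-\mu_{n+1})\|v\|^2 .$$
Consequently, for $m\le n<N$,
$$Q_{n+1}(v,x+v)+\tfrac s2\|v\|^2\le\tfrac12\|v+sx\|^2+\tfrac{b_n}2\|x\|^2.\tag{11}$$

*The weights.* We have $w_n\le w_{n+1}\le1/4$ and $w_{n+1}-w_n=\frac s4w_nw_{n+1}$. Define $\tau_n$ by
$$(1-(1-s)w_{n+1})(1-\tau_n)=1-w_n,\qquad\text{that is,}\qquad\tau_n=sw_{n+1}\frac{1-w_n/4}{1-(1-s)w_{n+1}}.$$
The denominator lies in $[3/4,\,1-w_n/4]$, so $sw_{n+1}\le\tau_n\le s/3$. Since also $w_{n+1}\le\frac32w_n$, it follows that
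$$w_{n+1}(1-\tau_n)\le w_n-\tfrac34sw_n^2,\qquad w_{n+1}\tau_n\le\tfrac12sw_n.\tag{12}$$

*The Lyapunov function.* Let $u_\nu=u$ and $u_{n+1}=(1-\tau_n)u_n+\tau_n\theta_{n+1}$. Set $x_n=\theta_n-u_n$, $y_n=\theta_n-sx_n$, and
$$E_n=(1-s)F(\theta_n)+sF(u_n)+Q_n(v_n,x_n),$$
$$\Phi_n=(1-w_n)F(u_n)+w_nE_n,\qquad p_n=w_n(y_n-\hat\theta_{n+1}).$$
The bounds $\frac14\alpha_n^2\|v\|^2\le Q_n(v,x)\le\|v\|^2+17s^2\|x\|^2$ give (2). We have $\vartheta_n-y_n=\alpha_nv_n+sx_n$ and $F(y_n)\le(1-s)F(\theta_n)+sF(u_n)$. So (5) gives $\|p_n\|^2\le2w_n^2E_n\le2w_n\Phi_n$.

*The recursion.* Write $v=v_{n+1}$ and $\widetilde Q=Q_{n+1}(v,x_n+v)$. Since $\theta_{n+1}-y_n=v+sx_n$, inequalities (4) and (11) give
$$w_n\big[F(\theta_{n+1})+\widetilde Q+\tfrac s2\|v\|^2\big]\le w_nE_n+\langle p_n,\eta_{n+1}\rangle+w_n\|\eta_{n+1}\|^2.\tag{13}$$
Next, $x_{n+1}=(1-\tau_n)(x_n+v)$. Convexity of $Q_{n+1}(v,\cdot)$ yields $Q_{n+1}(v,x_{n+1})\le(1-\tau_n)\widetilde Q+\frac12\tau_n\|v\|^2$. Using convexity of $F$ at $u_{n+1}$ and the definition of $\tau_n$, we get
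$$\Phi_{n+1}\le(1-w_n)F(u_n)+w_nF(\theta_{n+1})+w_{n+1}(1-\tau_n)\widetilde Q+\tfrac12w_{n+1}\tau_n\|v\|^2 .$$
By (12), (13) and $w_n\le1/4$,
$$\Phi_{n+1}\le\Phi_n-sw_n^2\big(\tfrac34\widetilde Q+\|v\|^2\big)+\langle p_n,\eta_{n+1}\rangle+w_n\|\eta_{n+1}\|^2 .$$
Finally, $\theta_{n+1}-y_n=(1-s)v+s(x_n+v)$, so $\|\theta_{n+1}-y_n\|^2\le2\|v\|^2+4\widetilde Q$. With Lemma 7,
$$\tfrac34\widetilde Q+\|v\|^2\ge\tfrac18\|\theta_{n+1}-y_n\|^2\ge\tfrac1{16}\|\hat\theta_{n+1}-y_n\|^2-\tfrac18\|\eta_{n+1}\|^2 .$$
This proves (1). ∎

### A.3 Proof of Theorem 4

We prove this theorem before Theorems 2 and 3, which use its first part.

*(i)* In (6), use $\langle\psi_n,\xi_{n+1}\rangle\le\beta_nU_n+\|\xi_{n+1}\|^2/\beta_n$. This gives
$$\mathbb E[U_{n+1}|\mathcal F_n]\le(1+t_n\beta_n)U_n-\tfrac\kappa2t_nW_n+\chi_n,$$
where $\chi_n\ge0$ and $\mathbb E\chi_n\le t_n\beta_n+4t_n^2(\sigma_n^2+\beta_n^2)$. This bound is summable by (S). Also $\mathbb EU_1<\infty$, by (4) with $n=0$ and $y=\theta_\star$. Taking expectations gives $\sup_n\mathbb EU_n<\infty$ and $\sum_nt_n\mathbb EW_n<\infty$. By Lemma 13(a), $U_n$ converges a.s.

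By (4) at $y=\theta_n$,
$$t_n^2W_{n+1}\le t_{n-1}^2W_n+t_nW_n+t_n^2\langle\theta_n-\hat\theta_{n+1},\eta_{n+1}\rangle+t_n^2\|\eta_{n+1}\|^2,$$
and $t_n^2\|\theta_n-\hat\theta_{n+1}\|^2\le CU_n$ by (5). So $\mathbb E[t_n^2W_{n+1}|\mathcal F_n]\le t_{n-1}^2W_n+\chi_n'$, with $\chi_n'\ge0$ and $\sum_n\mathbb E\chi_n'<\infty$. Thus $t_{n-1}^2W_n$ converges a.s. The limit is zero, because $\sum_nt_nW_n<\infty$ and $\sum_n1/t_n=\infty$.

It follows that $\|\theta_n-\theta_\star\|$ converges a.s. This holds simultaneously for all $\theta_\star$ in a countable dense subset of $\mathcal L$, hence for all $\theta_\star\in\mathcal L$. Weak cluster points of $\{\theta_n\}$ lie in $\mathcal L$, since $F(\theta_n)\to0$ and $F$ is weakly lower semicontinuous. Lemma 13(b) concludes.

*(ii)* Fix $\varepsilon>0$. Let $\nu_m$ be the first $n\in[m,2m]$ with $W_n\le\varepsilon m^{-1-d}$, or $2m$ if there is none. Since $\sum_nn^dW_n<\infty$ a.s., such an $n$ exists for all large $m$. Proposition 10 with $u_m=\theta_{\nu_m}$ gives, for large $m\in\mathbb D$,
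$$\max_{4m\le n\le8m}W_n\le C(2\varepsilon m^{-1-d}+r_m).$$
The constant $C$ does not depend on $\varepsilon$. Let $\varepsilon$ tend to zero along a sequence.

*(iii)* Given a large $N$, take $m\in\mathbb D$ with $4m\le N\le8m$. Let $\nu\in[m,2m]$ minimize $\mathbb EW_\nu$, so that $\mathbb EW_\nu=o(m^{-1-d})$ by (i). Apply Theorem 1 with $u=\theta_\nu$. By induction, $\Phi_n$ and $\|p_n\|^2$ are integrable. Using $\langle p_n,\xi_{n+1}\rangle\le\frac s{16}\|p_n\|^2+\frac4s\|\xi_{n+1}\|^2$ and summing the expectations of (1), we obtain
$$\mathbb EW_N\le C\big(\mathbb EW_\nu+t_m\Lambda_m\sigma_m^2+mt_m\beta_m^2\big).$$
Condition (S) and regular variation give $\beta_m=o(m^{-1-d})$. So the last term is $o(m^{-1-d})$. ∎

### A.4 Proof of Theorem 2

Fix $\theta_\star\in\mathcal L$. By Lemma 8 and Proposition 10, applied with $\nu_m=m$ and $u_m=\theta_\star$, it suffices to show that
$$A_m=\sqrt{U_m/(mt_mr_m)}$$
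is bounded along $\mathbb D$. For $m\le n<2m$, inequality (6) implies
$$U_{n+1}\le(1-\delta/m)U_n+t_n\langle\psi_n,\eta_{n+1}\rangle+2t_n^2\|\eta_{n+1}\|^2+\tilde z_n\tag{14}$$
for each of the following two choices.

- **First choice:** $\delta=0$ and $\tilde z_n=0$.
- **Second choice:** a small constant $\delta\in(0,1/2]$ and $\tilde z_n=\|\theta_n-\theta_\star\|^2/m$. This uses $t_nW_n\ge t_n^2W_n/(2m)$ and the equivalence in Lemma 8.

Fix $\varepsilon\in(0,1/2]$. Set $\omega=1+(\varepsilon-\delta)/m$ and $c_n=\omega^{m-n}/(mt_m)$. Then $mt_mc_n\in[1/2,2]$ for $m\le n\le2m$, and
$$c_{n+1}(1-\delta/m)=c_n-\varepsilon c_{n+1}/m .$$
Put $X_n=c_nU_n$, $p_n=c_{n+1}t_n\psi_n$, $w_n=t_m/m$ and $z_n=c_{n+1}\tilde z_n$. Since $t_n\le2t_m$, we have $\|p_n\|^2\le32w_nc_{n+1}U_n$. Multiplying (14) by $c_{n+1}$ shows that (7) holds with $B=64/\varepsilon$, $\nu=m$ and $N=2m$.

By Lemma 9, almost surely for all large $m\in\mathbb D$,
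$$A_{2m}\le\varrho_m\Big(A_m+K+\frac{2}{mt_mr_m}\sum_{n=m}^{2m-1}\tilde z_n\Big),\qquad\varrho_m^2=\frac{\omega^m\,t_mr_m}{2\,t_{2m}r_{2m}}\longrightarrow e^{\varepsilon-\delta}\,2^{\rho-1-d}.$$

If $\rho<1+d$, take the first choice, with $\varepsilon$ small enough that the limit is less than one. Then $A_m$ is bounded, which proves (i).

If $\rho=1+d$, take the second choice and $\varepsilon=\delta/2$. The limit is again less than one. We have $\sum_{n=m}^{2m-1}\tilde z_n\le\sup_n\|\theta_n-\theta_\star\|^2$, and $\inf_mmt_mr_m>0$ by (R1). So $A_m$ is bounded whenever the iterates are.

Under (S), the iterates are a.s. bounded by Theorem 4(i). If $F$ is coercive, apply part (i) to the rate $n^{1/2}r_n$, which also satisfies (R1)–(R4). It gives $F(\theta_n)\to0$ a.s., so the iterates are a.s. bounded. ∎

### A.5 Proof of Theorem 3

Throughout, $g=0$, $\theta_0=0$, and $\{\mathcal F_n\}$ is generated by the perturbations. An example as in (iii) also proves (i) and, after embedding $\mathbb R$ in $\ell^2$, proves (ii).

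**Failure of (R3).** Take $f(x)=x^2/2$ and $\xi_n=0$, so that $\theta_{n+1}=-\epsilon_{n+1}$. Choose $K_n\to\infty$ slowly enough that
$$P_n=\min\{1,(\sigma_n^2/(K_nr_n))^{q/2}\}$$
is not summable. Let the $\epsilon_{n+1}$ be independent, equal to $\pm\sqrt{K_nr_n}$ with probability $P_n/2$ each and to $0$ otherwise. Then H4 holds, and almost surely $F(\theta_{n+1})=K_nr_n/2$ infinitely often.

**Failure of (R1).** Here $\liminf_nn^{1+d}r_n=0$, and we take $\eta_n=0$. For a compact interval $I$, let $\phi_I(x)=\sqrt{1+\operatorname{dist}(x,I)^2}-1$. This function is convex, and $\phi_I'$ is $1$-Lipschitz and bounded by $1$.

We construct nested nondegenerate compact intervals $I_j$, coefficients $c_j\in(0,2^{-j}]$ and times $n_2<n_3<\cdots$. The exact iterates $\theta^j_n$ for $f_j=\sum_{i\le j}c_i\phi_{I_i}$ will satisfy
$$f_j(\theta^j_{n_i})>i\,r_{n_i},\qquad2\le i\le j.\tag{15}$$
Start with $I_1=[0,1]$ and $c_1=1/2$.

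Given $f_j$, Theorem 4(i) shows that $\theta^j_n$ tends to some $y\in I_j$. It also shows that the function $U_n$ associated with $(f_j,y)$ tends to zero along these iterates. Choose a nondegenerate $I_{j+1}\subset I_j$ at some distance $2\delta>0$ from $y$.

The exact iterates $\theta_n$ for $f_j+\varepsilon\phi_{I_{j+1}}$ are perturbed iterates for $f_j$, with errors at most $\varepsilon$. Lemma 8 gives a constant $C_1$ such that
$$|\theta_n-y|\le C_1\big(\sqrt{U_k}+\varepsilon n^{1+d}\big),\qquad n\ge k,$$
where $U_k$ is still associated with $(f_j,y)$. Fix $k$ such that $C_1\sqrt{U_k}<\delta/2$ when $\varepsilon=0$. By continuity, this remains true for small $\varepsilon$.

For large $n$, take $\varepsilon=\delta/(2C_1n^{1+d})$. Then $|\theta_n-y|\le\delta$, so the new objective at $\theta_n$ is at least $\varepsilon(\sqrt{1+\delta^2}-1)$. This exceeds $(j+1)r_n$ for arbitrarily large $n$. Choose such an $n$ as $n_{j+1}$, large enough that $\varepsilon\le2^{-j-1}$ and that the finitely many strict inequalities (15) persist. Set $c_{j+1}=\varepsilon$.

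The limit $f=\sum_ic_i\phi_{I_i}$ is convex and coercive, has a $1$-Lipschitz derivative, and vanishes on $\bigcap_jI_j\neq\emptyset$. We have $f_j'\to f'$ uniformly and $f_j\to f$ locally uniformly. Passing to the limit in (15) gives $f(\theta_{n_i})\ge i\,r_{n_i}$ for all $i\ge2$.

**Failure of (R2) or (R4).** We may assume that (R1) holds, so $\rho\le2$. For $m\in\mathbb D$, set $R_m=K_mr_m$ and
$$P_m=\exp\Big(-\frac{K_m^2r_m}{t_m\sigma_m^2}\Big)\ \text{ if (R2) fails},\qquad P_m=\min\Big\{1,\frac{t_m^2\beta_m^2}{R_m}\Big\}\ \text{ otherwise}.$$
Here $K_m\to\infty$ is chosen slowly enough that $K_m=m^{o(1)}$ and
$$\sum_{m\in\mathbb D}\frac m{t_m}P_m=\infty.\tag{16}$$

Let $l=\lfloor t_m\rfloor$. The *windows at scale $m$* are the sets $J=\{n_0+1,\dots,n_0+l\}$ with $n_0=m+jl$ and $0\le j<\lfloor m/l\rfloor$. All windows, over all scales, are disjoint. There are at least $m/(2t_m)$ of them at scale $m$.

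We say that a window has property (P) if there are deterministic numbers $\Gamma_k$, $k\in J$, with $|\Gamma_k|\le C$ and $\sum_{k\in J}\Gamma_k^2\ge l/C$, and an $\mathcal F_{n_0}$-measurable $\Xi$, such that for scalar perturbations
$$\Big|\Xi-\sum_{k\in J}\Gamma_k\eta_k\Big|>2\sqrt{R_m}\quad\Longrightarrow\quad\max_{n_0-1\le n\le n_0+l}F(\theta_n)\ge R_m/4.\tag{17}$$

*Step 1: the objectives.* In each case we obtain (P), with a common constant $C$, for all windows at all large scales of a set $\mathbb D'\subset\mathbb D$ over which the series (16) diverges.

For (i), take $F=0$ and $\mathbb D'=\mathbb D$. Then $v_{n_0+l}=\Xi-\sum_k\Gamma_k\eta_k$, where $\Xi$ is a multiple of $v_{n_0}$ and $\Gamma_k=\prod_{n=k}^{n_0+l-1}\alpha_n\in[(1-2/l)^l,1]$. So (P) holds with $W_n$ in place of $F(\theta_n)$.

For (ii), take $F(x)=\frac12\sum_{m\in\mathbb D}t_m^{-3/2}x_m^2$ on $\ell^2(\mathbb D)$ and $\mathbb D'=\mathbb D$. At scale $m$, the perturbations are directed along the coordinate $m$. Lemma 12 applies to this coordinate, with $h=t_m^{-3/2}$.

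For (iii), we have $\rho>d$. Choose $\delta\in(0,1)$, a real number $\upsilon$ and an integer $j_1\ge1$ with
$$d(1+\delta)<\upsilon<\min\{2d,\rho\},\qquad(1+\delta)^{j_1}(\rho-\upsilon)\ge32 .$$
For $j_0\in\{0,\dots,j_1-1\}$, let $S_i=2^{(1+\delta)^{ij_1+j_0}}$ and $\mathbb D'=\mathbb D\cap\bigcup_{i\ge0}[S_i,S_i^{1+\delta})$. These $j_1$ sets cover $\mathbb D$, so we can fix $j_0$ such that (16) diverges over $\mathbb D'$.

Set $h_i=S_i^{-\upsilon}$ and $x_i=S_i^{-(\rho-\upsilon)/4}$. Let $F$ be the even $C^1$ function with $F(0)=0$, $F''=h_i$ on $(x_{i+1},x_i)$ and $F''=1$ on $(x_0,\infty)$. It is convex and coercive, $F'$ is $1$-Lipschitz, and
$$|F'(x)-h_ix|\le h_ix_{i+1}\qquad\text{for }|x|\le x_i .$$
For $m\in[S_i,S_i^{1+\delta})$ and $i\to\infty$, we have $h_il\to0$ and $h_il^2\to\infty$. Since $R_m=m^{-\rho+o(1)}$, the number $A=\sqrt{R_m/h_i}$ satisfies, for large $i$,
$$3A\le S_i^{-(\rho-\upsilon)/2+o(1)}\le x_i,\qquad A/l^2\ge m^{-4}\ge S_i^{-8}\ge x_{i+1}.$$
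So Lemma 12 applies with $h=h_i$.

*Step 2: the perturbations.* They vanish outside the windows selected in Step 1.

If (R2) fails, take $\xi_k=0$. Let the $\epsilon_k$ be independent centered Gaussian variables, with variance $c\sigma_m^2$ in the windows at scale $m$. For small $c$, H4 holds. A standard Gaussian variable exceeds $x\ge0$ with probability at least $ce^{-x^2}$. By symmetry, given $\mathcal F_{n_0}$, the event on the left of (17) has probability at least
$$c\exp\big(-CR_m/(t_m\sigma_m^2)\big)\ge cP_m\qquad\text{for large }m.$$

Otherwise (R4) fails, and we take $\epsilon_k=0$. Let the variables $\zeta_J$ be independent, equal to $\pm1$ with probability $cP_m$ each and to $0$ otherwise. Set
$$\xi_k=3\sqrt{R_m}\,\zeta_J\,\Gamma_k\Big/\sum_{i\in J}\Gamma_i^2,\qquad k\in J .$$
Then $\mathbb E\xi_k^2\le CcP_mR_m/t_m^2\le\beta_{k-1}^2$ for small $c$, so H4 holds. Whatever the value of $\Xi$, one of the two signs realizes the event on the left of (17). Its conditional probability is again at least $cP_m$.

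In both cases, (16) and Lemma 13(c) show that this event occurs a.s. in infinitely many windows. Since $R_m/r_m\to\infty$, the theorem follows. ∎

### A.6 Technical lemmas

**Lemma 11.** *Assume H3. For integers $n,k\ge1$,*
$$1\le t_n\le n,\qquad t_{kn}\le kt_n,\qquad0\le t_n-t_{n-1}\le d/a,\qquad t_n^2-t_{n-1}^2\le(1-2\kappa)t_n .$$
*The sequence $\mu_n$ is nonincreasing, and $1/t_n\le\mu_n\le\min\{1,2/t_n\}$.*

*Proof.* The first two bounds follow from $a\ge1$ and $d\le1$. The derivative of $((x+a-1)/a)^d$ is at most $d/a$ on $[1,\infty)$, and $t_0=t_1$. This gives the next two bounds. The bounds on $\mu_n$ follow from $\mu_n=(1+t_n-t_{n-1})/t_n$. Finally, $\alpha_1=\alpha_2=0$, and $\alpha_n=(1-\frac1{n+a-1})^d-1/t_n$ is increasing for $n\ge2$. ∎

**Lemma 12.** *Use the notation of Section A.5. Let $0<h\le1/l$ and $A=\sqrt{R_m/h}$. Let $F=f$ be an even convex $C^1$ function on $\mathbb R$, with $F(0)=0$ and $|F'(x)-hx|\le hA/l^2$ for $|x|\le3A$. If $hl^2$ exceeds a sufficiently large absolute constant, then every window at scale $m$ has property (P), with an absolute constant $C$.*

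*Proof.* Note that $l\ge hl^2$ is large. For $k\in J$, let $y_n=y^{(k)}_n$ be given by $y_n=0$ for $n<k$, $y_k=1$, and
$$y_{n+1}=(1-h)\big(y_n+\alpha_n(y_n-y_{n-1})\big),\qquad n\ge k .$$
With $\dot y_n=y_n-y_{n-1}$ and $\alpha_n'=(1-h)\alpha_n\in[1-3/l,1]$, this reads $\dot y_{n+1}=\alpha'_n\dot y_n-hy_n$.

The quantity $\mathcal E_n=\dot y_n^2-hy_n\dot y_n+hy_n^2$ lies between $\frac12$ and $\frac32$ times $\dot y_n^2+hy_n^2$. Direct substitution gives
$$\mathcal E_k=1,\qquad\mathcal E_{n+1}=(\alpha_n')^2\dot y_n^2-\alpha'_nhy_n\dot y_n+hy_n^2 .$$
Hence $|\mathcal E_{n+1}-\mathcal E_n|\le15\,\mathcal E_n/l$, and $\dot y_n^2+hy_n^2\asymp1$ for $k\le n\le n_0+l$. We also have
$$y_n\dot y_{n+1}-y_{n-1}\dot y_n=\dot y_n^2-hy_n^2-(1-\alpha'_n)y_n\dot y_n .$$
Summing over $k\le n<n_0+l$ gives $|\sum_n(\dot y_n^2-hy_n^2)|\le Ch^{-1/2}$, which is a small fraction of $l$. Therefore $\sum_{n\in J}h(y^{(k)}_n)^2\ge cl$ whenever $k\le n_0+l/2$.

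Summing over these $k$, we find $N\in J$ such that $\sum_{k\in J}h(y^{(k)}_N)^2\ge cl$. The numbers $\Gamma_k=\sqrt h\,y^{(k)}_N$ then satisfy the bounds required in (P). By linear superposition,
$$\sqrt h\,\theta_N=\Xi-\sum_{k\in J}\Gamma_k\eta_k-\sum_{k\in J}\Gamma_k\big(F'(\vartheta_{k-1})-h\vartheta_{k-1}\big),$$
where $\Xi$ is a linear function of $(\theta_{n_0-1},\theta_{n_0})$.

Suppose that $|\theta_n|\le A$ for $n_0-1\le n\le n_0+l$. Then $|\vartheta_{k-1}|\le3A$ for $k\in J$, and
$$\Big|\Xi-\sum_{k\in J}\Gamma_k\eta_k\Big|\le\sqrt{R_m}+ChA/l\le2\sqrt{R_m}.$$
So the event on the left of (17) forces $|\theta_n|>A$ for one of these $n$. For that $n$, $F(\theta_n)\ge F(A)\ge hA^2(1/2-l^{-2})\ge R_m/4$. ∎

**Lemma 13.** *(a) Let $V_n,a_n,\chi_n$ be nonnegative and adapted, with $\mathbb E[V_{n+1}|\mathcal F_n]\le(1+a_n)V_n+\chi_n$ and $\sum_n(a_n+\chi_n)<\infty$ a.s. Then $V_n$ converges a.s. to a finite limit.*

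*(b) Let $\mathcal L\subset\mathcal H$ be nonempty. If $\|\theta_n-\theta\|$ converges for every $\theta\in\mathcal L$ and all weak cluster points of $\{\theta_n\}$ lie in $\mathcal L$, then $\theta_n$ converges weakly to a point of $\mathcal L$.*

*(c) Let $\{\mathcal G_j\}$ be a filtration and let $E_j\in\mathcal G_{j+1}$. If $\sum_j\mathbb P(E_j|\mathcal G_j)=\infty$ a.s., then a.s. infinitely many $E_j$ occur.*

*Proof.* These are the theorem of Robbins and Siegmund (1971), Opial's lemma (Bauschke and Combettes, 2011, Chapter 2), and the conditional Borel–Cantelli lemma (Hall and Heyde, 1980, Chapter 2). ∎

## References

Atchadé, Y., Fort, G. and Moulines, E. (2017). On perturbed proximal gradient algorithms. *J. Mach. Learn. Res.* **18** 1–33.

Attouch, H. and Cabot, A. (2018). Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **28** 849–874.

Attouch, H., Fadili, J. and Kungurtsev, V. (2024). The stochastic Ravine accelerated gradient method with general extrapolation coefficients. arXiv:2403.04860.

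Attouch, H. and Peypouquet, J. (2016). The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* **26** 1824–1834.

Aujol, J.-F. and Dossal, C. (2015). Stability of over-relaxations for the Forward-Backward algorithm, application to FISTA. *SIAM J. Optim.* **25** 2408–2433.

Aujol, J.-F., Dossal, C., Fort, G. and Moulines, E. (2019). Rates of convergence of perturbed FISTA-based algorithms. Preprint.

Bauschke, H. H. and Combettes, P. L. (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** 183–202.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Chambolle, A. and Dossal, C. (2015). On the convergence of the iterates of the "Fast Iterative Shrinkage/Thresholding Algorithm". *J. Optim. Theory Appl.* **166** 968–982.

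Condat, L. and Richtárik, P. (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and its Application*. Academic Press.

Liu, Z. and Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531.

Maulen-Soto, R., Fadili, J., Attouch, H. and Ochs, P. (2024). An SDE perspective on stochastic inertial gradient dynamics with time-dependent viscosity and geometric damping. arXiv:2407.04562.

Ou, W., Paudice, A. and Wang, X. (2026). Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

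Salzo, S. (2025). The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665.

Yang, Y., Dai, X., Deng, W., Shi, Y., Xu, F. and Wu, T. (2026). No universal remainder rate for Chambolle-Dossal acceleration. arXiv:2609.31557.

Zamani, M. and Glineur, F. (2025). Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.* **35**.
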